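# What a Second Query Buys: Tight Bounds for Selective Sampling and Imitation Learning with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a learner can imitate a noisy expert who reports only whether the learner's action matches its own. For the one-step problem, Sekhari, Sridharan, Sun and Wu gave margin-based regret bounds that involve the eluder dimension with one such query per round, but not with two. They left the multi-step problem open.

We determine the minimax regret over finite model classes for both problems, with one query and with two, up to a single logarithmic factor. The answer has a sharp threshold. Let the expert have margin $\varepsilon$. If its preferred action has probability at least $1/2$, the second query gives no advantage, and the number of failed episodes is bounded independently of the number of episodes $T$ and the horizon $H$. If that probability can be $(1-\varepsilon)/2$, every one-query learner fails in order $\min\{T,\sqrt{HT}\}$ episodes, up to the logarithmic factor, while the two-query rate does not change. Our bounds also match throughout the window between these two regimes.

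We then extend the threshold to arbitrary policy classes. Above it, we show that the cost of bandit feedback and the cost of noise add rather than multiply.

## 1 Introduction

An expert who cannot demonstrate an action may still be able to approve or reject one. Sekhari et al. (2023a) model this by *bandit feedback*: the expert draws a noisy label, and the learner is told whether its own action equals that label. The learner competes with the policy that always plays the expert's most likely label.

Consider $K$ actions, a model class $\mathcal F$ with $\log|\mathcal F|=D$, and an expert with margin $\varepsilon$. With one query per round, their Theorem 4 gives regret
$$\widetilde O\big(\min\{\sqrt{KTD},\ KD^2\mathfrak E/\varepsilon\}\big),$$
where $\mathfrak E$ is an eluder dimension. If the learner may also ask about a second action, which it does not play, their Theorem 5 gives $\widetilde O(KD/\varepsilon)$. Neither bound comes with a lower bound. Their results for imitation learning (IL) require the full label, and they list IL with bandit feedback as an open direction.

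This paper shows how far these regret bounds can be improved and extended. The answer depends on a parameter that the margin does not capture. Compare two distributions of the expert's label:
$$u=(0.49,\ 0.47,\ 0.04),\qquad v=(0.49,\ 0.51,\ 0).$$
Both have margin $0.02$. The first action is right under $u$ and wrong under $v$, yet it is approved at the same rate under both. A one-query learner can tell them apart only by playing something it believes is wrong. In a multi-step task, doing so may forfeit a whole episode to check a single state.

No such pair exists if the right action always has probability at least $1/2$. A wrong action then has probability at most $(1-\varepsilon)/2$, so its own approval rate exposes it. We turn these two observations into matching upper and lower bounds. Appendix A describes the earlier work on which the constructions and algorithms draw.

## 2 Contributions and Overview of Results

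Say that the expert has *deficit* at most $\delta$ if its preferred action has probability at least $1/2-\delta$. Define
$$g=(\varepsilon-2\delta)_+,\qquad C=K+\frac{\min\{1,\,K(\delta+\varepsilon)\}}{\varepsilon^2},\tag{1}$$
with the convention $1/0=\infty$. In the next two subsections, $K\ge3$, $\varepsilon\le 1/32$, $T\ge(K+\varepsilon^{-2})D$ and $D\ge\log(KHT)$. The notation $\widetilde\Theta$ hides at most one factor of $\log(KHT)$.

### 2.1 Selective Sampling

- With one query, the minimax regret is
$$\widetilde\Theta\Big(KD+\min\Big\{\frac{\varepsilon D}{g^2},\ \sqrt{(1+\delta K)TD}\Big\}\Big).$$
A bound free of both the eluder dimension and polynomial factors of $T$ therefore exists exactly when $\delta<\varepsilon/2$.
- With two queries, the minimax regret is $\widetilde\Theta((K+1/\varepsilon)D)$ for every deficit. The product $K/\varepsilon$ in the earlier bound can be replaced by a sum, and by nothing smaller. One query already attains this rate when $\delta\le\varepsilon/4$.

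### 2.2 Imitation Learning

Let $\delta\le1/4$.

- With one query per step, the minimax regret is
$$H\cdot\widetilde\Theta\Big(\min\Big\{T,\ (K+\varepsilon^{-2})D+\min\Big\{\frac{D}{g^2},\ \sqrt{CHTD}\Big\}\Big\}\Big).$$
- With two queries per step, it is $H\cdot\widetilde\Theta((K+\varepsilon^{-2})D)$.
- The upper bounds need the margin and deficit conditions only along the expert's own trajectories. The lower bounds hold even when these conditions hold everywhere and the dynamics are fixed, deterministic and known.

### 2.3 Arbitrary Policy Classes

Suppose only a policy class is known, with no model of the noise.

- If the right action has probability at least $(1+\varepsilon)/2$, the optimal number of mistakes is $B+L/\varepsilon^2$, up to polylogarithmic factors. Here $L$ is the Littlestone dimension. The quantity $B$ is a lower bound, up to a constant, even without noise.
- If that probability is lowered to $(1-\varepsilon)/2$, with the same margin, every infinite class with $B<\infty$ forces $\Omega(\sqrt T)$ mistakes.

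## 3 Selective Sampling with Bandit Feedback

The learner knows a class $\mathcal F$ of maps from contexts to distributions on $[K]$. It contains the expert's model $f^\star$. In round $t$, nature chooses $x_t$, possibly using the history, and the learner plays $\hat y_t$. The expert draws a fresh label $y_t\sim f^\star(x_t)$.

A *one-query* learner may observe $\mathbf 1\{\hat y_t=y_t\}$. A *two-query* learner may also observe $\mathbf 1\{\tilde y_t=y_t\}$ for an action $\tilde y_t$ of its choice.

Let $\pi^\star(x)=\arg\max_a f^\star(x)[a]$. The *margin* at $x$ is the difference between the two largest entries of $f^\star(x)$. The *deficit* at $x$ is $(1/2-\max_a f^\star(x)[a])_+$. Let $T_\varepsilon$ be the expected number of rounds with margin below $\varepsilon$. We study the expected regret
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(f^\star(x_t)[\pi^\star(x_t)]-f^\star(x_t)[\hat y_t]\big).$$

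Our algorithms use an online regression oracle. It predicts a distribution $q_t$ on $[K]$, and then receives one action $a_t$ together with its feedback bit. We assume that its log-loss regret on these bits is at most $D$. For a finite class, the Bayesian mixture with a uniform prior gives $D=\log|\mathcal F|$.

Write $\mathsf d(y,z)=(y-z)^2/(y+z)$, with $\mathsf d(0,0)=0$. Lemma 1 in Appendix B gives
$$\mathbb E\sum_t\mathsf d\big(q_t[a_t],f^\star(x_t)[a_t]\big)\le2D.\tag{2}$$

Our first algorithm explores only when the oracle's prediction contradicts the assumed deficit. Its sampling rule is that of Bubeck et al. (2013), applied to the oracle's predictions.

> **Algorithm 1.** **TH**reshold sampling with binar**Y** **M**atches from an **E**xpert (THYME)
>
> Given $\delta<1/4$, set $\theta=1/2-\delta$. In each round:
>
> 1. Receive $x_t$ and obtain $q_t$ from the oracle.
> 2. If $\max_a q_t[a]\ge\theta$, play a maximizer.
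> 3. Otherwise, play $a$ with probability proportional to $(\theta-q_t[a])^{-2}$.
> 4. Query the played action and pass the result to the oracle.

**Theorem 1.** *Suppose every round has deficit at most $\delta$. Simultaneously for all $\varepsilon>2\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\varepsilon T_\varepsilon+O\big((K+\varepsilon/g^2)D\big).$$

For $\delta=0$, this is $\varepsilon T_\varepsilon+O((K+1/\varepsilon)D)$. It differs from the full-feedback bound of Sekhari et al. (2023a) only by the additive term $KD$.

**Proof sketch for $\delta=0$.** The right action and a wrong action $a$ have total probability at most one. The regret of playing $a$ is therefore at most $2(1/2-f^\star(x_t)[a])$. In Step 2, this is at most twice the oracle's error on the action played. In Step 3, the oracle must be underestimating the right action. The inverse-square rule gives the same lower bound on the expected squared error whichever action that is. Appendix C has the details.

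The algorithm can also be made selective. Let $\mathfrak E(\zeta)$ be the bivariate eluder dimension at scale $\zeta$, recalled in Appendix B.

**Corollary 1.** *Let $\mathcal F$ be finite. Suppose every round has margin at least $\varepsilon$ and deficit at most $\delta\le\varepsilon/4$, where $\varepsilon\le1/2$. A variant of Algorithm 1 has regret $O(1+(K+1/\varepsilon)D)$, and its expected number of queries is*
$$O\Big(\Big(K+\frac{1+\mathfrak E(\varepsilon/8)}{\varepsilon^2}\Big)\log(2|\mathcal F|T)\Big).$$

The earlier one-query algorithm, which makes no assumption on the deficit, uses $\widetilde O(KD^3\mathfrak E^2/\varepsilon^2)$ queries.

### 3.1 Larger Deficits, and Two Queries

Without any margin condition, $K$ multiplies only the accumulated deficit in the leading term.

**Theorem 2.** *Suppose the expected sum of the deficits is at most a known number $S$. There is a one-query algorithm with*
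$$\mathrm{Reg}_T=O\big(KD+\sqrt{(T+KS)D}\big).$$

With two queries, the learner plays a maximizer of $q_t$. It draws $\tilde y_t$ from $\frac12q_t+\frac12\mathrm{Unif}([K])$ and passes this action and its bit to the oracle.

**Proposition 1.** *For every deficit and all $\varepsilon>0$, this algorithm satisfies $\mathrm{Reg}_T\le\varepsilon T_\varepsilon+O((K+1/\varepsilon)D)$.*

### 3.2 Lower Bounds

**Theorem 3.** *Let $K\ge3$, $0<\varepsilon\le1/32$ and $0\le\delta\le1/2$. Let $m\ge1$ be an integer, and let $T\ge(K+\varepsilon^{-2})m$. For each bound below, there are a context distribution and a class with $\log|\mathcal F|\le m\log(KT)$, all of whose models have margin at least $\varepsilon$ and deficit at most $\delta$, for which the following holds with i.i.d. contexts.*

*(a) Every one-query learner has, for some $f^\star\in\mathcal F$,*
$$\mathrm{Reg}_T=\Omega\Big(Km+\min\Big\{\frac{\varepsilon m}{g^2},\ \sqrt{(1+\delta K)Tm}\Big\}\Big).$$

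*(b) Every two-query learner has $\mathrm{Reg}_T=\Omega((K+1/\varepsilon)m)$ for some $f^\star\in\mathcal F$.*

Taking $m=\lfloor D/\log(KT)\rfloor$ gives the rates in Section 2.1. These lower bounds allow the learner to query in every round.

## 4 Imitation Learning ($H>1$) with Bandit Feedback

There are $T$ episodes of $H$ steps. In each episode, nature chooses an initial state and deterministic transition maps. A stochastic MDP is covered by drawing these maps at random. Each state records its step, so a separate class $\mathcal F_h$ for each step is the special case $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$.

At each step, the learner receives feedback as in Section 3. Only the played action affects the next state. Rewards lie in $[0,1]$ and are never observed. The regret is the expected total reward that $\pi^\star$ would collect under the same initial states and transition maps, minus that of the learner.

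An episode *fails* if the learner ever disagrees with $\pi^\star$ during it. The regret is at most $H$ times the expected number of failed episodes.

**Theorem 4.** *Take the parameters of Theorem 3, with $\delta\le1/4$. For each bound below, there are a class with $\log|\mathcal F|\le m\log(KHT)$ and a known MDP with deterministic transitions and a random initial state. All models have margin at least $\varepsilon$ and deficit at most $\delta$ at every state. For every learner, some model and some reward function give the following.*

*(a) With one query,*
$$\mathrm{Reg}_T=\Omega\Big(H\min\Big\{T,\ (K+\varepsilon^{-2})m+\min\Big\{\frac m{g^2},\ \sqrt{CHTm}\Big\}\Big\}\Big).$$

*(b) With two queries, $\mathrm{Reg}_T=\Omega(H(K+\varepsilon^{-2})m)$.*

*If $m\ge H$, the class can be taken to be a product of per-step classes.*

**Theorem 5.** *Suppose the states on the trajectories of $\pi^\star$ have margin at least $\varepsilon\le1/2$ and deficit at most $\delta\le1/4$. Let $D$ bound the oracle's regret over all $HT$ steps. Both rates in Theorem 4 are attained, up to constants, with $D$ in place of $m$.*

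Three consequences follow.

- With full labels, the number of failed episodes need not depend on $H$ beyond the size of the class. The same is true with two bits per step, or with one bit when $\delta<\varepsilon/2$.
- When $\delta\ge\varepsilon/2$, a one-query learner can be made to fail in a constant fraction of episodes until $T$ is of order $CHm$.
- The optimal learner sometimes tests actions that it is confident are wrong. For $K=3$ and $\delta=\varepsilon$, we have $C\asymp1/\varepsilon$, whereas comparing the two leading actions takes order $1/\varepsilon^2$ trials. In the example of Section 1, the most informative test is the third action.

## 5 Extension: Arbitrary Policy Classes

We now drop the model class. The learner knows a class $\Pi$ of policies with a countable action set, and $\pi^\star\in\Pi$. Before each round, nature chooses both $x_t$ and the distribution $f_t$ of the expert's label. We count the rounds with $\hat y_t\ne\pi^\star(x_t)$.

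Consider complete $(k+1)$-ary trees with a context at each internal node and distinct actions on the edges leaving it. Such a tree is *shattered* if every root-to-leaf path agrees with some policy in $\Pi$. Let $L_k(\Pi)$ be the largest depth of a shattered tree (Moran et al., 2023). Define
$$L=L_1(\Pi),\qquad B=\sup_{k\ge1}\,kL_k(\Pi).$$

**Theorem 6.** *Suppose $1\le B<\infty$, and let $J=\lceil\log_2(B+1)\rceil$.*

*(a) Suppose $f_t[\pi^\star(x_t)]\ge(1+\varepsilon)/2$ in every round, where $0<\varepsilon\le1/2$. There is a one-query learner whose expected number of mistakes is at most*
$$80J^2\big(JB+L/\varepsilon^2\big)\log\big(1+T(B+1)\big).$$
*Every learner, even with two queries, can be forced to make $\Omega(\min\{T,\ B+L/\varepsilon^2\})$ mistakes in expectation.*

*(b) Suppose $\Pi$ is infinite, there are at least three actions, and $0<\varepsilon\le1/32$. Require only that $\pi^\star(x_t)$ be the mode of $f_t$, with margin at least $\varepsilon$ and probability at least $(1-\varepsilon)/2$. Then every one-query learner can be forced to make $\Omega(\sqrt T)$ mistakes in expectation.*

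The term $B$ is needed even without noise, and the term $L/\varepsilon^2$ is needed even with full labels. Up to logarithms, facing both difficulties costs only their sum. The upper bound also applies to failed episodes in IL, with $HT$ in place of $T$, provided the condition on $f_t$ holds at every visited state.

## 6 Conclusion

The value of a second bandit query is governed by the expert's deficit, measured against its margin. For $\delta\le\varepsilon/4$, it does not change the minimax rate. For $\delta\ge\varepsilon/2$, it removes a term that grows as $\sqrt{HT}$. Several questions remain.

- *Query complexity.* Apart from Corollary 1, our algorithms query in every round. We have not determined the optimal tradeoff between regret and queries.
- *Very diffuse experts.* Our IL bounds match for $\delta\le1/4$. We leave open the exact rate when the preferred action has vanishing probability.
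- *Individual classes below the threshold.* Theorem 6(b) gives a lower bound for every infinite class with $B<\infty$, but does not determine how the rate depends on the class.

## References

- N. Abe and P. Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- S. Ben-David, D. Pál and S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- S. Bubeck, V. Perchet and P. Rigollet (2013). Bounded regret in stochastic multi-armed bandits. *COLT*.
- L. Erez, A. Cohen, T. Koren, Y. Mansour and S. Moran (2024a). The real price of bandit information in multiclass classification. *COLT*.
- L. Erez, A. Cohen, T. Koren, Y. Mansour and S. Moran (2024b). Fast rates for bandit PAC multiclass classification. *NeurIPS*.
- Y. Filmus, S. Hanneke, I. Mehalel and S. Moran (2024). Bandit-feedback online multiclass classification: Variants and tradeoffs. *NeurIPS*.
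- D. Foster and A. Krishnamurthy (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*.
- D. Foster and A. Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu (2020). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104.
- S. Hanneke, Q. Meng, S. Moran and A. Shaeiri (2026). PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678.
- S. Kakade, S. Shalev-Shwartz and A. Tewari (2008). Efficient bandit algorithms for online multiclass prediction. *ICML*.
- D. Lee, H. Gil and S. Kang (2026). The price of noise in online imitation learning. arXiv:2612.38141.
- S. Moran, O. Sharon, I. Tsubari and S. Yosebashvili (2023). List online classification. *COLT*.
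- D. Russo and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- A. Sekhari, K. Sridharan, W. Sun and R. Wu (2023a). Selective sampling and imitation learning via online regression. arXiv:2307.04998.
- A. Sekhari, K. Sridharan, W. Sun and R. Wu (2023b). Contextual bandits and imitation learning via preference-based active queries. arXiv:2307.12926.
- A. Slivkins, Y. Xu and S. Zuo (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure.
- V. Sriraman, P. Liu, D. Hsu and A. Block (2026). Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.

## A Further Discussion on Related Works

**Bandit classification.** The feedback model is that of Kakade et al. (2008). Foster and Rakhlin (2020) and Foster et al. (2020) showed that a gap alone does not give logarithmic regret in general contextual bandits, by hiding a better action at a rare context.

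Erez et al. (2024a) proved a $\sqrt{KT}$ lower bound for classification, using a default label with a fixed probability and a hidden label that beats it. Theorem 3(a) at constant deficit is therefore essentially known, and our second construction adapts theirs. What is new is the dependence on the deficit, the location of the threshold, the rate near it, and the multi-step bounds.

Erez et al. (2024b) showed that the number of labels decouples from the accuracy in PAC learning. Proposition 1 is an easy online relative of that result, and serves here as the benchmark for one query.

**Exploration rules.** Bubeck et al. (2013) obtain bounded regret without contexts when the optimal mean and a lower bound on the gap are known. Slivkins et al. (2025) characterize when playing a suboptimal action reveals that it is suboptimal. In our setting, this property comes from the constraint that label probabilities sum to one.

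Theorem 2 reweights the inverse gap rule of Abe and Long (1999) and Foster and Rakhlin (2020). The use of $\mathsf d$ with a log-loss oracle is due to Foster and Krishnamurthy (2021). In their first-order bound, $K$ multiplies the total Bayes error. In Theorem 2, it multiplies only the part of each round's Bayes error that exceeds $1/2$.

**General classes.** Filmus et al. (2024) bound the noiseless randomized mistake bound by $O(KL)$. Hanneke et al. (2026) characterize noiseless PAC learning with bandit feedback, also by way of list learning. Theorem 6 treats adversarial contexts with noisy labels. It uses the list learner of Moran et al. (2023) and the expert construction of Ben-David et al. (2009).

**Imitation learning.** Sriraman et al. (2026) and Lee et al. (2026) give horizon-free guarantees for noisy experts, under suitable conditions on the noise, when full labels are observed. Theorem 4 shows that a margin does not suffice for such a guarantee with one bit per step. Sekhari et al. (2023b) study a different kind of feedback, in which the expert compares two actions.

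## B Useful Tools and Notation

The *affinity* of two distributions is $\sum_\omega\sqrt{P(\omega)Q(\omega)}$. If it equals $\alpha$, their total variation distance is at most $\sqrt{1-\alpha^2}\le\sqrt{2(1-\alpha)}$. For Bernoulli means $y,z$, let $\mathsf h(y,z)$ be one minus the affinity, and let $\mathrm{kl}(y,z)$ be the KL divergence.

**Lemma 1.** *For $y,z\in[0,1]$,*
$$(y-z)^2\le2\mathsf d(y,z)\le4\,\mathrm{kl}(y,z),\qquad \frac{(y-z)^2}{2}\le\mathsf h(y,z)\le\frac{(y-z)^2}{(y+z)(2-y-z)}.$$
*Moreover, $\mathsf d(\sum_iy_i,\sum_iz_i)\le\sum_i\mathsf d(y_i,z_i)$.*

*Proof.* We have $2\mathsf h=(\sqrt y-\sqrt z)^2+(\sqrt{1-y}-\sqrt{1-z})^2\le\mathrm{kl}$ and $\mathsf d/2\le(\sqrt y-\sqrt z)^2\le\mathsf d$. Together with $y+z\le2$, these give the first chain and the upper bound on $\mathsf h$. The lower bound on $\mathsf h$ is the total variation bound above. The last claim is Cauchy–Schwarz. ∎

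**Lemma 2.** *Let $P$ and $Q$ be laws of a finite sequence of bits. Given the past, let bit $t$ have mean $y_t$ under $P$ and $z_t$ under $Q$. Put $W=\sum_t\mathsf h(y_t,z_t)$. For every event $A$,*
$$P(A)+Q(A^c)\ge\tfrac34-32\,\mathbb E_PW.$$

*Proof.* Define $Q'$ to use the mean $z_t$ while the running sum, including term $t$, is at most $1/32$, and the mean $y_t$ afterwards. Along every path, the values of $\mathsf h$ between $P$ and $Q'$ sum to at most $1/32$.

Induction on the length, using $(1-a)(1-b)\ge1-a-b$, shows that $P$ and $Q'$ have affinity at least $31/32$. Their total variation distance is thus at most $1/4$. Since $Q'=Q$ on $\{W\le1/32\}$,
$$P(A^c)\le P(W>1/32)+Q(A^c)+\tfrac14.$$
Markov's inequality finishes the proof. ∎

For a randomized learner, we apply Lemma 2 for each value of its random seed and average.

**Lemma 3.** *Suppose the right action at a state is uniform among $k+1$ candidates, and the learner receives information about it only through feedback at that state.*

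*(a) With noiseless labels and two queries per visit, each of the first $\lceil k/4\rceil$ visits is a mistake with probability at least $1/2$.*

*(b) Let $k=1$. Let the label be right with probability $(1+\varepsilon)/2$, and be the other candidate otherwise. Even with full labels, each of the first $\lceil1/(4\varepsilon^2)\rceil$ visits is a mistake with probability at least $1/4$.*

*Proof.* For (a), fix the learner's seed and consider the run in which every answer is negative. The learner can be right at visit $i$ only if the right action is among the at most $2i-1\le(k+1)/2$ actions named in that run up to that play.

For (b), the two laws of $N$ labels have affinity $(1-\varepsilon^2)^{N/2}$. Their total variation distance is at most $\varepsilon\sqrt N$, which is at most $1/2$ for the visits in question. ∎

The dimension $\mathfrak E(\zeta)$ is the largest length of a sequence of pairs $(x_i,a_i)$ with the following property, for some $\zeta'\ge\zeta$. For each $i$, some $f\in\mathcal F$ differs from $f^\star$ by more than $\zeta'$ at pair $i$, while its squared differences on the earlier pairs sum to at most $\zeta'^2$.

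**Lemma 4** (Russo and Van Roy, 2013; in this form, Sekhari et al., 2023a, Appendix B). *In any sequence of pairs, consider the positions at which some $f\in\mathcal F$ differs from $f^\star$ by more than $\zeta$, while its squared differences on the earlier pairs sum to at most $\beta$. There are $O((1+\beta/\zeta^2)\mathfrak E(\zeta))$ such positions.*

## C Proofs of the Upper Bounds

Fix a round. Write $f=f^\star(x_t)$ and $q=q_t$, and let $a^\star$ and $\hat a$ be their respective maximizers. Put $\Delta(a)=f[a^\star]-f[a]$. For a distribution $\nu$ on actions, let
$$I(\nu)=\sum_a\nu(a)\,\mathsf d(q[a],f[a]).$$
If the action passed to the oracle in round $t$ has law $\nu_t$, then (2) says that $\mathbb E\sum_tI(\nu_t)\le2D$. We will repeatedly use
$$\Delta(a)\le1-2f[a]\qquad\text{for }a\ne a^\star.\tag{3}$$

### C.1 Supporting Technical Results

**Lemma 5.** *Let $\nu$ be the distribution played by Algorithm 1. Suppose $f[a^\star]\ge\theta$ and $\varepsilon>2\delta$. Then*
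$$\sum_{a:\Delta(a)\ge\varepsilon}\nu(a)\le\Big(128K+\frac{144}{g^2}\Big)I(\nu),\qquad \sum_{a:\Delta(a)\ge\varepsilon}\nu(a)\Delta(a)\le\Big(128K+\frac{144\varepsilon}{g^2}\Big)I(\nu).$$

*Proof.* Write $I=I(\nu)$. We first show that
$$\sum_{a:q[a]<1/8}\nu(a)\le128KI,\qquad\sum_{a:q[a]\ge1/8}\nu(a)(\theta-f[a])_+^2\le36I.\tag{4}$$
In Step 2, we have $q[\hat a]\ge\theta\ge1/4$. The first sum is then zero, and the second is at most $(q[\hat a]-f[\hat a])^2\le2I$.

In Step 3, write $\nu(a)=\lambda(\theta-q[a])^{-2}$. Since $q[a^\star]<\theta\le f[a^\star]$,
$$\lambda\le\nu(a^\star)(f[a^\star]-q[a^\star])^2\le2I.$$
Each action with $q[a]<1/8$ has $\nu(a)\le64\lambda$, which gives the first bound. At most eight actions have $q[a]\ge1/8$. Using $(\theta-f[a])^2\le2(\theta-q[a])^2+2(q[a]-f[a])^2$, the second sum is at most $16\lambda+4I\le36I$.

Now suppose $\Delta(a)\ge\varepsilon$. By (3),
$$\theta-f[a]\ge\frac{\Delta(a)}2-\delta\ge\frac{g\,\Delta(a)}{2\varepsilon}.$$
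Hence $1\le4(\theta-f[a])_+^2/g^2$ and $\Delta(a)\le4\varepsilon(\theta-f[a])_+^2/g^2$. Combine these with (4) and $\Delta(a)\le1$. ∎

**Lemma 6.** *Suppose $\Delta=\Delta(\hat a)>0$, and put $p=f[a^\star]$. Let $U$ be uniform on $[K]$, and let $\mu=(q+U)/2$.*

*(a) We have $1\le(24/\Delta^2+12K/p)\,I(\mu)$.*

*(b) If $\Delta\ge\varepsilon$ and $p\ge1/2-\delta$, then*
$$1\le\frac{32}{\varepsilon^2}\,\mathsf d(q[\hat a],f[\hat a])+\frac{16K(\delta+\varepsilon)}{\varepsilon^2}\,I(U).$$

*Proof.* (a) If $q[a^\star]<p/2$, the action $a^\star$ contributes at least $\frac1{2K}\cdot\frac p6$ to $I(\mu)$. Otherwise, use
$$\Delta\le(p-q[a^\star])+(q[\hat a]-f[\hat a]).$$
One of the two terms is at least $\Delta/2$. The corresponding action $a$ satisfies $q[a]+f[a]\le3q[a]$. It therefore contributes at least $\frac{q[a]}2\cdot\frac{\Delta^2/4}{3q[a]}=\Delta^2/24$.

(b) If $q[\hat a]-f[\hat a]\ge\Delta/4$, the first term is at least one. Otherwise, let $r_q$ and $r_f$ be the masses of $q$ and $f$ outside $\{\hat a,a^\star\}$. Then
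$$r_q-r_f\ge\Delta-2(q[\hat a]-f[\hat a])\ge\Delta/2,\qquad r_f=1-2p+\Delta\le2\delta+\Delta.$$
The function $z\mapsto z^2/(2r_f+z)$ is increasing for $z>0$. Lemma 1 therefore gives
$$K\,I(U)\ge\mathsf d(r_q,r_f)\ge\frac{\Delta^2}{16\delta+10\Delta}\ge\frac{\varepsilon^2}{16(\delta+\varepsilon)}.\qquad∎$$

### C.2 Proofs of Theorem 1 and Proposition 1

Playing an action with $0<\Delta(a)<\varepsilon$ is possible only when the margin is below $\varepsilon$. Such plays cost at most $\varepsilon T_\varepsilon$ in total.

For Theorem 1, bound the remaining plays by the second inequality of Lemma 5. For Proposition 1, multiply Lemma 6(a) by $\Delta$. Since $\Delta\le p$, this gives $\Delta\le(24/\varepsilon+12K)I(\mu)$ whenever $\Delta\ge\varepsilon$. In both cases, sum over rounds and apply (2). ∎

### C.3 Proof of Corollary 1

Let $\beta=\log(2|\mathcal F|T)$, and let $\ell_t(f')$ be the likelihood under $f'$ of the bits observed before round $t$. Define
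$$V_t=\{f':\ell_t(f')\ge e^{-2\beta}\max_{f''}\ell_t(f'')\}.$$
If some action $a$ has $f'(x_t)[a]>(1-\varepsilon)/2$ for all $f'\in V_t$, play it without a query. Otherwise, run one round of Algorithm 1.

Let $W_t(f')$ be the sum of $\mathsf h$ between $f'$ and $f^\star$ over the earlier queried pairs. The process $e^{W_t(f')}\sqrt{\ell_t(f')/\ell_t(f^\star)}$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$ it stays below $e^\beta$ for all $f'$ and $t$.

On this event, $f^\star\in V_t$, and every $f'\in V_t$ has $W_t(f')\le2\beta$. By Lemma 1, the squared differences between $f'$ and $f^\star$ then sum to at most $4\beta$. The complementary event adds at most one to the expected regret and to the expected number of queries.

By (3), every wrong action has probability at most $(1-\varepsilon)/2$. So the rounds without a query are played correctly, and Theorem 1 applies to the others with $g\ge\varepsilon/2$.

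By Lemma 5, the expected number of queried rounds with a wrong action is $O((K+\varepsilon^{-2})D)$. In a queried round with the right action, some $f'\in V_t$ satisfies
$$f'(x_t)[a^\star]\le\frac{1-\varepsilon}2\le f^\star(x_t)[a^\star]-\frac\varepsilon4.$$
Lemma 4, with $\zeta=\varepsilon/8$, bounds the number of these rounds. ∎

### C.4 Proof of Theorem 2

Fix $\gamma\ge2K$. Put $\eta=(1/2-q[\hat a])_+$ and $G_a=q[\hat a]-q[a]$. Let $\omega_a=1$ if $q[a]\ge1/8$, and let $\omega_a=\eta$ otherwise. The sum $Z=\sum_a\omega_a$ satisfies $1\le Z\le\min\{K,8+K\eta\}$. Play
$$\nu(a)=\frac{\omega_a}{2Z+\gamma G_a}\qquad(a\ne\hat a),$$
and put the remaining mass, which is at least $1/2$, on $\hat a$.

Let $\mathcal E=\sum_a\nu(a)(q[a]-f[a])^2\le2I(\nu)$ and $b=(f[a^\star]-q[\hat a])_+$. Writing $\Delta(a)=(f[a^\star]-q[\hat a])+G_a+(q[a]-f[a])$ gives
$$\sum_a\nu(a)\Delta(a)\le b+Z/\gamma+\sqrt{\mathcal E}.\tag{5}$$

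We claim that
$$b\le Z/\gamma+257\gamma\mathcal E.\tag{6}$$
First, $|q[\hat a]-f[\hat a]|\le\sqrt{2\mathcal E}\le1/\gamma+\gamma\mathcal E$, which settles the case $a^\star=\hat a$. Now suppose $a^\star\ne\hat a$ and $b>0$. With $G=G_{a^\star}$ and $\omega=\omega_{a^\star}$,
$$\omega(b+G)^2\le(2Z+\gamma G)\,\mathcal E.$$
There are three cases.

- If $\omega\ge1/4$ and $\gamma G\le2Z$, then $b\le4\sqrt{Z\mathcal E}\le Z/\gamma+4\gamma\mathcal E$.
- If $\omega\ge1/4$ and $\gamma G>2Z$, then $bG\le2\gamma G\mathcal E$, so $b\le2\gamma\mathcal E$.
- If $\omega<1/4$, then $\omega=\eta$, $q[a^\star]<1/8$ and $q[\hat a]>1/4$. Thus $G>1/8$ and $\eta\le128\gamma\mathcal E$. Also,
$$b\le1-f[\hat a]-q[\hat a]\le2\eta+|q[\hat a]-f[\hat a]|.$$

Each case gives (6).

Let $\delta_t$ be the deficit in this round, so that $\eta\le\delta_t+b$. Then $Z/\gamma\le(8+K\delta_t)/\gamma+b/2$. Substituting (6) yields
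$$Z/\gamma\le2(8+K\delta_t)/\gamma+257\gamma\mathcal E.$$
By (5), the regret in this round is $O((1+K\delta_t)/\gamma+\gamma I(\nu))$. Sum over rounds and take $\gamma=2K+\sqrt{(T+KS)/D}$. ∎

### C.5 Proof of Theorem 5

Run a single oracle across all $HT$ steps. An episode fails exactly when it has a first wrong action. That action is taken at a state on the trajectory of $\pi^\star$, where the margin and deficit conditions hold.

Suppose that at every such state, the probability of a wrong action is at most $\alpha+\Lambda I(\nu)$, where $\nu$ is the law of the action passed to the oracle. Since $I\ge0$ at all other states, (2) bounds the expected number of failed episodes by $\alpha HT+2\Lambda D$. We apply this to three algorithms.

- For the two-query algorithm, Lemma 6(a) with $p\ge1/4$ gives $\alpha=0$ and $\Lambda=O(K+\varepsilon^{-2})$.
- For Algorithm 1, when $g>0$, Lemma 5 gives $\alpha=0$ and $\Lambda=O(K+g^{-2})$.
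- For the remaining one-query bound, play $\hat a$ with probability $1-\alpha$, where $\alpha\le1/2$. Otherwise, draw the action from $\mu$ if $K(\delta+\varepsilon)\ge1$, and from $U$ if not. Lemma 6 gives $\Lambda=O(\varepsilon^{-2}+C/\alpha)$.

In the last case, take $\alpha=\min\{1/2,\sqrt{CD/(HT)}\}$. Since $C\le K+\varepsilon^{-2}$, the expected number of failed episodes is $O((K+\varepsilon^{-2})D+\sqrt{CHTD})$. Choose the better one-query algorithm, note that at most $T$ episodes fail, and multiply by $H$. ∎

## D Proofs of the Lower Bounds

We prove Theorems 3 and 4 together. Selective sampling is the case $H=1$.

### D.1 Supporting Technical Results

**MDP construction.** An episode starts at one of $n$ roots, chosen uniformly. A state consists of the root and the actions played so far. Let $H'=\lceil H/2\rceil$. A state is *live* if it occurs within the first $H'$ steps and all earlier actions equal $1$. There are $nH'$ live states.

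Fix label distributions $u,v^1,\dots,v^k$, with $k\le K-1$. Action $1$ is the unique mode of $u$ and is not a mode of any $v^j$. A model equals $u$ everywhere, except at some *planted* live states, where it equals one of the $v^j$.

The class $\mathcal F$ consists of all models with at most $m$ planted states. For the product version, round $m$ down to a multiple of $H'$, and allow at most $m/H'$ planted states at each step. In both versions, $|\mathcal F|\le(KHT)^m$ whenever $n\le T$.

**Costs.** Fix $c_\star>0$, costs $c(a)\ge c_\star$ for $a\ne1$, and $\Gamma\ge c_\star$, such that
$$\mathsf h(u[1],v^j[1])\le g^2\ \text{ for all }j,\qquad\frac1k\sum_j\mathsf h(u[a],v^j[a])\le\frac{c(a)}\Gamma\ \text{ for all }a\ne1.\tag{7}$$
For a live state $s$, define:

- $N_s$, the number of episodes that start at the root of $s$;
- $X_s$, the number of times the learner plays an action other than $1$ at $s$;
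- $Y_s$, the sum of $c(a)$ over those plays.

Call $s$ *open* if no earlier state on its path is planted. Set
$$\mathrm{Cost}=\sum_{s\text{ open, unplanted}}Y_s+c_\star\sum_{s\text{ open, planted}}(N_s-X_s).$$

**Lemma 7.** *Suppose (7) holds, $g\le1/32$ and $T\ge m$. There is an $n\le T$ such that every one-query learner has, under some model,*
$$\mathbb E[\mathrm{Cost}]=\Omega\big(\min\{c_\star T,\ c_\star m/g^2,\ \sqrt{c_\star\Gamma HTm}\}\big).$$

*Proof.* Choose
$$n=\Big\lceil\max\Big\{m,\ 1024g^2T,\ \sqrt{\frac{c_\star Tm}{\Gamma H}}\Big\}\Big\rceil\le T,\qquad\rho=\frac m{4nH'}.$$
Plant each live state independently with probability $\rho$, using a uniform index $j$, and condition on the resulting model belonging to $\mathcal F$.

Fix a live state $s$. Given the model at all other states, say that there is *room* for $s$ if planting it keeps the model in $\mathcal F$. The conditional probability that $s$ is planted is $\rho$ if there is room, and zero otherwise. In particular, every state is planted with probability at most $\rho$.

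It follows that $s$ fails to be open with probability at most $H'\rho\le1/4$. By Markov's inequality, there is no room for $s$ with probability at most $nH'\rho/m=1/4$. The same calculation applies to the product version.

The sequence of roots is independent of the model. The binomial variable $N_s$ has median at least $\lfloor T/n\rfloor$. Together with Markov's inequality, this shows that $T/(2n)\le N_s\le4T/n$ with probability at least $1/4$.

So with probability at least $1/8$, the state $s$ is open, there is room for it, and $N_s$ lies in this range. Condition on such a sequence of roots and such a model at the other states. Let $P_0$ be the law of the interaction when $s$ is unplanted. Let $\bar P$ be the average of its laws when $s$ carries $v^1,\dots,v^k$. The expected contribution of $s$ to the cost is
$$(1-\rho)\,\mathbb E_0Y_s+\rho c_\star\,\bar{\mathbb E}[N_s-X_s].\tag{8}$$

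If $\mathbb E_0Y_s\ge\Gamma/256$, then (8) is at least $\Gamma/512$.

Otherwise, apply Lemma 2 to $P_0$ and each alternative. By (7), the average over $j$ of $\mathbb E_0W$ is at most
$$N_sg^2+\mathbb E_0Y_s/\Gamma\le1/128.$$
For $A=\{X_s\ge N_s/2\}$, we obtain $P_0(A)+\bar P(A^c)\ge1/2$. Since $Y_s\ge c_\star X_s$ and $1-\rho\ge\rho$, the quantity (8) is at least $\rho c_\star N_s/4\ge\rho c_\star T/(8n)$.

Summing over the $nH'$ live states, the average cost under the prior is $\Omega(\min\{nH\Gamma,\ c_\star mT/n\})$. By the choice of $n$, the second term is the smaller. Substituting $n$ proves the lemma. ∎

**From cost to regret.** In selective sampling, let $c(a)$ be the gap of action $a$ under $u$, and let $c_\star$ be the gap of action $1$ under the $v^j$. Then $\mathrm{Reg}_T\ge\mathbb E[\mathrm{Cost}]$.

In IL, take $c(a)=c_\star=1$. Give reward one to the state–action pairs on the trajectories of $\pi^\star$, and zero to all others. A wrong action within the first $H'$ steps then loses at least $H/2$.

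Both sums in the definition of the cost count episodes with such a wrong action. The first counts an episode at most once, because no live state follows an action other than $1$. So does the second, because each root has at most one open planted state. Hence $\mathrm{Reg}_T\ge\frac H4\mathbb E[\mathrm{Cost}]$.

### D.2 Proof of Theorems 3 and 4

**Construction 1: a close competitor.** Let $r=\min\{(2\delta-\varepsilon)_+,1/8\}$. Use a single alternative:
$$v=\Big(\frac{1-r-\varepsilon}2,\ \frac{1-r+\varepsilon}2,\ \frac r{K-2},\dots,\frac r{K-2}\Big),$$
$$u=\Big(\frac{1-r-\varepsilon+g}2,\ \frac{1-r-3\varepsilon+g}2,\ \frac{r+2\varepsilon-g}{K-2},\dots,\frac{r+2\varepsilon-g}{K-2}\Big).$$
In each vector, the first two entries lie in $[3/8,5/8]$ and the others are at most $3/16$. Both vectors have margin $\varepsilon$. Both have deficit at most $\delta$, since $r+\varepsilon-g\le2\delta$ and $v[2]\ge u[1]$.

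Lemma 1 gives
$$\mathsf h(u[1],v[1])\le g^2,\qquad\mathsf h(u[2],v[2])\le5\varepsilon^2,\qquad\mathsf h(u[a],v[a])\le\frac{4\varepsilon^2}{(K-2)(2r+\varepsilon)}\le4\varepsilon\quad(a\ge3).$$

In selective sampling, $c(2)=c_\star=\varepsilon$ and $c(a)\ge3/16$ for $a\ge3$. So (7) holds with $\Gamma=1/(24\varepsilon)$. Since $\varepsilon T\ge\sqrt{Tm}$, Lemma 7 gives
$$\mathrm{Reg}_T=\Omega\big(\min\{\varepsilon m/g^2,\ \sqrt{Tm}\}\big).\tag{9}$$

In IL, the assumption $\delta\le1/4$ gives $2r+\varepsilon\ge\frac23(\delta+\varepsilon)$. Also $K-2\ge K/3$. So (7) holds with
$$\Gamma=\frac{\min\{1,K(\delta+\varepsilon)\}}{18\varepsilon^2}\ge1.$$

**Construction 2: a hidden competitor.** Let $\sigma=\max\{\varepsilon,\min\{2\delta,1/16\}\}$. For $j=2,\dots,K$, let $v^j$ put mass $(1-\sigma)/2$ on action $1$ and $(1+\sigma)/2$ on action $j$. Let $u[1]=(1-\sigma+g)/2$, with the remaining mass of $u$ spread evenly.

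Each $v^j$ has margin $\sigma\ge\varepsilon$ and deficit zero. The vector $u$ has margin above $1/5$. Its deficit is at most $\delta$, because $\sigma-g\le2\delta$.

As before, $\mathsf h(u[1],v^j[1])\le g^2$. For $a\ne1$, we have $\mathsf h(u[a],0)\le u[a]\le1/(K-1)$. Therefore
$$\frac1{K-1}\sum_j\mathsf h(u[a],v^j[a])\le\frac2{K-1}\le\frac3K.$$
In IL, (7) holds with $\Gamma=K/3$. In selective sampling, it holds with $c_\star=\sigma$ and $\Gamma=K/15$, which gives
$$\mathrm{Reg}_T=\Omega\big(\min\{\sigma T,\ \varepsilon m/g^2,\ \sqrt{\sigma KTm}\}\big).\tag{10}$$

**Construction 3: independent unknown actions.** Use the same MDP with $m$ roots. Below each root, choose one live state, spreading these choices evenly over the first $H'$ steps. At all other states, the expert always gives label $1$.

At the chosen states, draw the right actions independently. Use either the model of Lemma 3(a) with $k=K-1$, or that of Lemma 3(b). Each choice gives a product class of size at most $K^m$, with margin at least $\varepsilon$ and deficit zero.

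With probability at least $1/2$, a given root starts at least $T/(2m)\ge(K+\varepsilon^{-2})/2$ episodes. Each such episode allows at most one visit to the chosen state, and fails if it misses that state. Lemma 3 thus gives $\Omega(Km)$ failed episodes for the first class and $\Omega(m/\varepsilon^2)$ for the second, even with two queries.

In selective sampling, these mistakes cost $1$ and at least $\varepsilon$, respectively. In IL, each costs at least $H/2$. This proves part (b) of both theorems, and the same bounds apply to one-query learners.

**Combining the bounds.** For Theorem 3(a), note that $\sigma\ge\delta/8$. If $\sigma T<\sqrt{\sigma KTm}$, then $\sqrt{\sigma KTm}<Km$, which Construction 3 already covers. The largest of (9), (10) and $\Omega(Km)$ therefore gives the claim.

For Theorem 4(a), the larger of the two values of $\Gamma$ is $\Omega(C)$. Lemma 7 gives $\mathrm{Reg}_T=\Omega(H\min\{T,m/g^2,\sqrt{CHTm}\})$. Take the larger of this bound and the one from Construction 3. ∎

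## E Proof of Theorem 6

### E.1 Supporting Technical Results

Write $\Pi(x)=\{\pi(x):\pi\in\Pi\}$. If this set contains $k+1$ actions, then $L_k(\Pi)\ge1$. Hence $|\Pi(x)|\le B+1\le2^J$.

**Lemma 8.** *For each $k$, there is a pool of at most $(1+T(B+1))^{L_k(\Pi)}$ predictors with the following properties. Each reads the contexts online and outputs a list of at most $k$ actions per round. For every context sequence and every $\pi^\star\in\Pi$, some predictor lists $\pi^\star(x_t)$ in every round.*

*Proof.* For $V\subseteq\Pi$, put $V_{x,a}=\{\pi\in V:\pi(x)=a\}$. At most $k$ actions have $V_{x,a}\ne\emptyset$ and $L_k(V_{x,a})=L_k(V)$, since otherwise $V$ would shatter a deeper tree. Call these actions the *default list*.

A predictor is specified by at most $L_k(\Pi)$ rounds, with an index in $[B+1]$ for each. It starts with $V=\Pi$. In a specified round, it lists only the indexed element $a$ of $\Pi(x_t)$ and replaces $V$ by $V_{x_t,a}$. If the index is out of range, it lists nothing. In all other rounds, it outputs the default list.

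Consider the predictor that specifies the right action exactly when its default list would miss it. Its set $V$ always contains $\pi^\star$, and each specified round lowers $L_k(V)$. It therefore belongs to the pool. ∎

### E.2 Mistake Bound

For $j=0,\dots,J-1$, keep weights on the pool with list size $2^j$, initially uniform. Set
$$\tau=\frac1{8J},\qquad\kappa=\frac1{16J^2},\qquad\Lambda_0=\varepsilon^{-2},\qquad\Lambda_j=2^j\ \ (j\ge1).$$
In a given round, let $w_j(a)$ be the fraction of the weight in pool $j$ on predictors that list $a$. Define $A_j=\{a:w_j(a)\ge\tau\}$ for $j<J$, and $A_J=\Pi(x_t)$. Then $|A_j|\le2^j/\tau$ for all $j\le J$. The learner has two modes.

- **Test.** If $A_0\ne\emptyset$, play any $a\in A_0$. In pool $0$, multiply the weights of the predictors listing $a$ by $1+\varepsilon$ after a match, and by $1-\varepsilon$ otherwise.
- **Search.** If $A_0=\emptyset$, choose each pair $(j,a)$ with $a\in A_{j+1}\setminus A_j$ with probability $\kappa/\Lambda_j$, and play $a$. After a match, double the weights of the predictors in pool $j$ that list $a$. These probabilities sum to at most $2J\kappa/\tau=1$. With the remaining probability, play arbitrarily and make no update.

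After the last round, choose in each pool a predictor that always listed the right action. Let $\Phi$ be the sum over pools of $\Lambda_j$ times the logarithm of its normalized weight. On every run, the total increase of $\Phi$ is at most
$$\big(L/\varepsilon^2+JB\big)\log\big(1+T(B+1)\big).\tag{11}$$
We bound each increment from below using only the fact that the chosen predictors list $a^\star=\pi^\star(x_t)$. These lower bounds do not depend on future rounds, so we may take their conditional expectations.

**Test rounds.** Let $\xi=1$ after a match and $\xi=-1$ otherwise. Write $w=w_0(a)\ge\tau$.

If $a=a^\star$, the increment is $\Lambda_0\log\frac{1+\varepsilon\xi}{1+\varepsilon w\xi}$, and $\mathbb E\xi\ge\varepsilon$. The function $z\mapsto\mathbb E\log(1+z\xi)$ has derivative $(\mathbb E\xi-z)/(1-z^2)\ge0$ on $[0,\varepsilon]$. The expected increment is therefore nonnegative.

If $a\ne a^\star$, the increment is $-\Lambda_0\log(1+\varepsilon w\xi)\ge-\Lambda_0\varepsilon w\xi$, and $\mathbb E\xi\le-\varepsilon$. The expected increment is at least $\tau\ge\kappa$.

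**Search rounds.** A match on the pair $(j,a)$ increases $\Phi$ by at least $\Lambda_j(\mathbf 1\{a=a^\star\}\log2-\tau)$, because $w_j(a)<\tau$. Since $a^\star\in A_J$ and $a^\star\notin A_0$, some $j$ has $a^\star\in A_{j+1}\setminus A_j$. The expected increment is thus at least
$$\kappa\sum_{j=0}^{J-1}\ \sum_{a\in A_{j+1}\setminus A_j}f_t[a]\big(\mathbf 1\{a=a^\star\}\log2-\tau\big)\ \ge\ \kappa\Big(\frac{\log2}2-J\tau\Big)\ \ge\ \frac\kappa5.$$

Every round in which a mistake is possible therefore has expected increment at least $\kappa/5$, and every other round has nonnegative expected increment. Dividing (11) by $\kappa/5$ gives the upper bound in part (a).

### E.3 Lower Bounds

**Part (a).** Choose $k$ with $kL_k(\Pi)=B$, and draw a uniform path in a shattered $(k+1)$-ary tree of depth $L_k(\Pi)$. Present each context on the path $\lceil k/4\rceil$ times, with noiseless labels, stopping after $T$ rounds if necessary. Lemma 3(a) gives $\Omega(\min\{T,B\})$ mistakes.

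Do the same with a binary tree, $\lceil1/(4\varepsilon^2)\rceil$ repetitions and the noise of Lemma 3(b). This gives $\Omega(\min\{T,L/\varepsilon^2\})$ mistakes. The larger of the two bounds proves the claim.

**Part (b).** Let $n=\lfloor\sqrt T\rfloor$ and $V_0=\Pi$. Given an infinite set $V_{i-1}$, choose a context $z_i$ at which its members disagree. Since $\Pi(z_i)$ is finite, some action $a_i$ leaves an infinite set $V_i=\{\pi\in V_{i-1}:\pi(z_i)=a_i\}$. Choose $\pi_i\in V_{i-1}$ with $\pi_i(z_i)\ne a_i$, and choose $\pi_0\in V_n$.

Present each $z_i$ for a block of $n$ rounds. In block $i$, place the distributions
$$u=\Big(\frac{1-\varepsilon}2,\ \frac{1-3\varepsilon}2,\ 2\varepsilon\Big),\qquad v=\Big(\frac{1-\varepsilon}2,\ \frac{1+\varepsilon}2,\ 0\Big)$$
on $a_i$, $\pi_i(z_i)$ and any third action, in that order.

Instance $0$ has target $\pi_0$ and uses $u$ in every block. Instance $i$ has target $\pi_i$. It uses $u$ before block $i$, uses $v$ in block $i$, and is noiseless afterwards. Any rounds after the last block are noiseless. All these instances satisfy the stated conditions.

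Let $X_i$ count the plays other than $a_i$ in block $i$. If $\mathbb E_0X_i\ge1/128$ for every $i$, instance $0$ causes at least $n/128$ mistakes in expectation.

Otherwise, fix $i$ with $\mathbb E_0X_i<1/128$, and apply Lemma 2 to the rounds through block $i$. The action $a_i$ has the same feedback law under $u$ and $v$, so $W\le X_i$. Hence
$$P_0(X_i\ge n/2)+P_i(X_i<n/2)\ge\tfrac12.$$
One of these two instances causes at least $n/8$ mistakes in expectation. ∎
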